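\documentclass{article}
\usepackage[margin=1.17in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\EA}{\mathbb{E}_{\mathcal{A}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\DFBETA}{\mathrm{DFBETA}}
\newcommand{\polylog}{\mathrm{polylog}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
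\newtheorem{remark}[proposition]{Remark}

\title{Influence Diagnostics in High-dimensional M-estimation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{cui} determined the empirical distribution of the \textit{leave-one-out influences} of a ridge-regularized convex M-estimator, under Gaussian design with $n\asymp d$. We give a short, self-contained proof of this result, including all of its self-consistent equations. The proof rests on the resolvent identity and the Gaussian Poincar\'e inequality. It requires less smoothness, and improves the error from $n^{-1/4}$ to $n^{-1/2}$, up to logarithms. A variant establishes the extension to noisy labels and scale mixtures conjectured in the same work.
\end{abstract}

\section*{Introduction}

How far does an estimator move when one of its $n$ training samples is withdrawn? If the dimension $d$ is comparable to $n$, the answer involves the whole training set, through the curvature of the empirical risk. \citet{cui} showed that the histogram of these $n$ displacements is nevertheless predictable. For convex M-estimation under Gaussian design, it concentrates around the image of a two-dimensional Gaussian law under an explicit map, whose parameters obey self-consistent equations.

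The original proof, which is the only one we know of, has several layers. It imports six uniform leave-one-out estimates from \citet{ek13,ek18} and \citet{cuilu}, a distributional approximation and a concentration lemma from \citet{cuilu}, and two of the self-consistent equations. To these it adds an Efron--Stein analysis of integrals over random contours, and comparisons between several surrogate Hessians. This manuscript shows that \textit{none of these steps is needed}. Our \textbf{main contributions} are as follows.
\begin{itemize}[noitemsep]
\item We prove the full result of \citet{cui} from textbook facts on Gaussian vectors. A single decoupling estimate gives the size of the influence, the proximal formula for the fitted value, and the equation for the spectrum of the Hessian. A single Lipschitz estimate gives all the concentration that is required.
\item The argument yields the rate $\polylog(n)/\sqrt n$ in place of $\polylog(n)/n^{1/4}$, for all Lipschitz test functions, and without a fourth derivative of the loss.
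\item In a separate step, which the main proof does not use, we treat discontinuous links, label noise and Gaussian scale mixtures. This proves the conjecture stated in \citet{cui}.
\end{itemize}

\subsection*{Related works}

\paragraph{Leave-one-out analysis ---} Deletion diagnostics come from robust statistics \citep{hampel,belsley,cook}. Their analysis for $n\asymp d$, including the role of the proximal map, is due to \citet{ekb} and \citet{ek13,ek18}, and our proof belongs to that tradition. It starts from a standard exact identity involving an averaged Hessian, for which see e.g.\ \citet[Lemma 4.1]{louart}. The closest precedent for our decoupling estimate is in the work of \citet{rad} on approximate cross-validation. They control a quadratic form in an inverse Hessian by combining a Euclidean bound on the change of curvatures with an $\ell_4$ bound on a Gaussian vector. We use this idea at the level of vectors and with a spectral parameter, which is what allows one estimate to serve three purposes.

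\paragraph{High-dimensional M-estimation ---} Equations for the summary statistics of M-estimators have also been derived by message passing \citep{donoho} and by Gaussian comparison \citep{thrampoulidis}. Using Stein formulae, \citet{bellec22,bellec25} obtains the proximal representation of the fitted values at rate $n^{-1/2}$, with random parameters, under much weaker smoothness than ours. \citet{asgari} characterize the spectrum of the Hessian in a more general setting. Our derivation of the spectral equation follows the classical rank-one argument of \citet{silverstein}. Concentration through Lipschitz dependence on the design is likewise well known, both for spectral statistics \citep{guionnet} and for minimizers \citep{yaakoubi,louart}. \citet{cui} uses it for the Stieltjes transform. We observe that it covers every statistic in the problem.

\medskip
Section~\ref{sec:main} explains the idea of the proof and states the result. Section~\ref{sec:margin} records a consequence for individual samples. The complete proof is in Appendix~\ref{app:proof}.

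\section{Asymptotics of leave-one-out influences}\label{sec:main}

\subsection{Setting}

Let $X\in\R^{n\times d}$ have independent rows $x_i\sim\mathcal N(0,I_d)$, with $\alpha=n/d$ fixed. The label of $x_i$ is $y_i=\phi(s_i)$, where $s_i=\ip{x_i,\beta}$ and $\beta$ is a deterministic unit vector. Given a loss $L$, we write $\ell(a,s)=L(a,\phi(s))$, and $\partial$ for the derivative in the first argument. For fixed $\lambda>0$, the full and leave-$i$-out estimators are
\begin{align*}
\hat w&=\argmin_{w\in\R^d}\ \frac1n\sum_{j=1}^n\ell(\ip{x_j,w},s_j)+\frac\lambda2\norm w^2,\\
\hat w_{(i)}&=\argmin_{w\in\R^d}\ \frac1{n-1}\sum_{j\ne i}\ell(\ip{x_j,w},s_j)+\frac\lambda2\norm w^2,
\end{align*}
and the influence of sample $i$ is $\DFBETA_i=n\norm{\hat w-\hat w_{(i)}}^2$. The conditions on $\ell$ are listed in Assumption~\ref{ass:loss}. They are implied by those of \citet{cui}.

Write $r_j=\ip{x_j,\hat w}$ for the fitted values and $\kappa=\norm{\partial^2\ell}_\infty$. To any vector of weights $c\in[0,\kappa]^n$ we associate the matrix
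\[
H[c]=\lambda I_d+\frac1nX^\top\diag(c)X .
\]
The Hessian of the risk at $\hat w$ is $H=H[\hat c]$, where $\hat c_j=\partial^2\ell(r_j,s_j)$. Define the event and the interval
\[
\cA=\big\{\norm X<(2+\alpha^{-1/2})\sqrt n\big\},\qquad
J=\big[\lambda,\ \lambda+\kappa(2+\alpha^{-1/2})^2\big].
\]
On $\cA$, every $H[c]$ has its spectrum in $J$. Let $\Gamma$ be the positively oriented boundary of the $\lambda/2$-neighborhood of $J$. The summary statistics are those used in the proof of \citet{cui}:
\[
q=\E\norm{\hat w}^2,\qquad m=\E\ip{\hat w,\beta},\qquad
V^{(k)}=\frac1n\E\tr H^{-k},\qquad
\cV(z)=\frac1n\E\big[\one_\cA\tr(H-z)^{-1}\big].
\]

\subsection{An exact leave-one-out identity}

Subtracting the optimality conditions of the two estimators gives
\[
\hat w-\hat w_{(i)}=-\frac1nH[\bar c]^{-1}\big(\partial\ell(r_i,s_i)\,x_i+\lambda\hat w_{(i)}\big),
\]
where $\bar c_i=0$ and the other weights are averaged curvatures. If $H[\bar c]$ were independent of $x_i$, the influence would be governed by a Gaussian quadratic form, and hence by a trace. The difficulty is that all the other weights depend on $x_i$.

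The usual remedy is to show that \textit{each} weight is within about $n^{-1/2}$ of its leave-$i$-out value $c^0_j$. This is the purpose of the surrogate estimators and of the uniform bounds on residuals. We use only that $\norm{\bar c-c^0}$ is of order one, which is immediate from strong convexity. Such a bound does not make the two matrices close in operator norm, but it does make their inverses act alike on $x_i$. Indeed,
\[
H[\bar c]^{-1}x_i-H[c^0]^{-1}x_i=H[\bar c]^{-1}\frac{X^\top}{\sqrt n}\,\diag(c^0-\bar c)\,\frac{XH[c^0]^{-1}x_i}{\sqrt n}.
\]
The coordinates $j\neq i$ of the last vector are conditionally Gaussian with bounded variance. The right-hand side therefore has polylogarithmic norm, whereas $\norm{x_i}\asymp\sqrt n$. The way in which $\bar c$ depends on $x_i$ plays no role.

\subsection{Distribution of DFBETA influences}

\begin{proposition}[Distribution of the influences]\label{prop:main}
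Suppose that Assumption~\ref{ass:loss} holds. Let $g\sim\mathcal N(0_2,Q)$, and set
\[
Q=\begin{bmatrix}q&m\\m&1\end{bmatrix},\qquad
r=\prox_{V^{(1)}\ell(\cdot,g_2)}(g_1),\qquad
\varphi_D(g)=\Big(\frac{r-g_1}{V^{(1)}}\Big)^2V^{(2)} .
\]
The following hold as $n,d\to\infty$ with $\alpha=n/d$ fixed.
\begin{enumerate}[label=(\roman*)]
\item For every Lipschitz function $f:\R\to\R$,
\[
\frac1n\sum_{i=1}^nf(\DFBETA_i)=\E f(\varphi_D(g))+O_{L_2}\Big(\frac{\polylog(n)}{\sqrt n}\Big).
\]
\item The entries of $Q$ satisfy
\[
q=-\frac1\lambda\E[\partial\ell(r,g_2)\,r]+O\Big(\frac{\polylog(n)}{\sqrt n}\Big),\qquad
m=-\frac1\lambda\E[\partial\ell(r,g_2)\,g_2]+O\Big(\frac{\polylog(n)}{\sqrt n}\Big).
\]
\item For every fixed $k\in\mathbb N$,
\[
V^{(k)}=\frac{-1}{2\pi\mathrm i}\oint_\Gamma\frac{\cV(z)}{z^k}\,dz+O(e^{-n/2}).
\]
\item Uniformly over $z\in\Gamma$,
\[
\frac1\alpha-(\lambda-z)\cV(z)-\E\bigg[\frac{\partial^2\ell(r,g_2)\cV(z)}{1+\partial^2\ell(r,g_2)\cV(z)}\bigg]=O\Big(\frac{\polylog(n)}{\sqrt n}\Big).
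\]
\end{enumerate}
\end{proposition}

Here $O_{L_2}(a_n)$ denotes a random variable of $L_2$ norm $O(a_n)$. Part (i) says that the empirical distribution of the influences concentrates around the pushforward $\varphi_D\,\sharp\,\mathcal N(0_2,Q)$. Parts (ii)--(iv) are the equations obeyed by the parameters of this measure.

\begin{remark}
Proposition 1.1 of \citet{cui} is this statement with $n^{1/4}$ in place of $\sqrt n$, for bounded $f$ with two bounded derivatives, and for non-real $z$. As in that work, the equations are satisfied approximately by the finite-$n$ statistics, and uniqueness of their solution is not part of the claim. On uniqueness, see \citet{asgari}.
\end{remark}

\section{Consequences for margin-based selection}\label{sec:margin}

The discussion of active learning in \citet{cui} relies on the heuristic that the influence of a sample is determined by two margins, namely $\omega_i=\ip{x_i,\hat w_{(i)}}$ and $s_i=\ip{x_i,\beta}$. Our proof gives this statement along the way.

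\begin{corollary}[Influence of a single sample]\label{cor:single}
Under Assumption~\ref{ass:loss}, for every $i$,
\[
\DFBETA_i=\varphi_D(\omega_i,s_i)+O_{L_2}\Big(\frac{\polylog(n)}{\sqrt n}\Big).
\]
\end{corollary}

\paragraph{Logistic regression ---} By Proposition~\ref{prop:ext}, the corollary also holds for $y=\mathrm{sign}(s)$ and $L(a,y)=L_0(ya)$, where $L_0(a)=\ln(1+e^{-a})$. In this case
\[
\varphi_D(\omega,s)=V^{(2)}\,L_0'\big(\prox_{V^{(1)}L_0}(y\omega)\big)^2 .
\]
The proximal map is increasing and $|L_0'|$ is decreasing. Up to a vanishing error, the influence is thus a decreasing function of the signed margin $y_i\omega_i$. Among the samples that their leave-one-out estimator classifies correctly, the most influential are the closest to its boundary, in line with the selection rule of \citet{tong}.

\subsection*{Conclusions}

The law of leave-one-out influences follows from two consequences of strong convexity. Deleting a sample moves the vector of curvatures by a bounded Euclidean distance, which is enough to decouple that sample from the Hessian. Perturbing the design moves every relevant statistic in a Lipschitz way, which is enough for concentration.

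\paragraph{Perspectives ---} Both steps use $\lambda>0$ and a bounded derivative $\partial\ell$, as does the original proof. It would be interesting to find an equally short argument for unregularized estimators, or for losses whose curvature is discontinuous.

\appendix
\section{Proof of Proposition \ref{prop:main}}\label{app:proof}

The only external inputs are the textbook facts (F1)--(F3), stated in Appendix~\ref{app:aux}.

\subsection{Assumptions}

\begin{assumption}[Loss function]\label{ass:loss}
The function $\ell:\R^2\to\R_+$, which may depend on $n$, is convex and twice differentiable in its first argument. Moreover:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\partial\ell$ and $\partial^2\ell$ are bounded and Lipschitz on $\R^2$, with bounds and Lipschitz constants $O(\polylog(n))$;
\item $\ell(0,\cdot)\le\lambda M^2/2$ for a constant $M$.
\end{enumerate}
\end{assumption}

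Conditions (A.1) and (A.4) of \citet{cui} imply (a) by the mean value theorem, (A.2) gives convexity, and (A.3) is (b). Comparing each risk with its value at $w=0$ shows that $\norm{\hat w},\norm{\hat w_{(i)}}\le M$ for every $X$.

\subsection{Notations}

We write $a\lesssim b$ if $a\le C(\log n)^Cb$ for all large $n$, where $C$ and the threshold on $n$ are deterministic and do not depend on $z$ or on sample indices. For random quantities, this is required at every outcome in $\cA$. With $\EA=\E[\,\cdot\mid\cA]$, we write, for scalars or vectors,
\[
Y\approx Y'\qquad\text{if}\qquad\EA\norm{Y-Y'}^2\lesssim1/n .
\]
The relation $\approx$ can be chained a bounded number of times. It is preserved by averages, by $\EA$, by maps with Lipschitz constant $\lesssim1$, and by multiplication by factors of modulus $\lesssim1$.

By (F1), $\mathbb P(\cA^c)\le e^{-n/2}$. By Cauchy--Schwarz, $\E Y$ and $\EA Y$ then differ by an exponentially small amount whenever $\E|Y|^2$ grows at most polynomially in $n$. We exchange the two expectations freely for such variables.

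\paragraph{Resolvents ---} Except in the proof of (iii), $k\in\{1,2\}$. For $z\in\Gamma\cup\{0\}$, set
\[
G[c]=(H[c]-z)^{-1},\qquad T_k(z)=\frac1n\tr(H-z)^{-k}.
\]
Transposes do not involve complex conjugation, so $G[c]^\top=G[c]$. On $\cA$, for all $c,c'\in[0,\kappa]^n$,
\begin{equation}\label{eq:basic}
\norm{G[c]}\le2/\lambda,\qquad\norm{H[c]-H[c']}_F\lesssim\norm{c-c'}.
\end{equation}
If $A,B$ are real symmetric with spectra in $J$, the resolvent identity and the bound $|\tr N|\le\sqrt d\,\norm N_F$ give
\begin{equation}\label{eq:trace}
\Big|\frac1n\tr(A-z)^{-k}-\frac1n\tr(B-z)^{-k}\Big|\lesssim\frac{\norm{A-B}_F}{\sqrt n}.
\end{equation}

\paragraph{The deleted sample ---} The samples are exchangeable, also conditionally on $\cA$, so it suffices to delete the first one. Put
\[
x=x_1,\qquad u=\hat w_{(1)},\qquad\delta=\hat w-u,\qquad\psi=\partial\ell(r_1,s_1).
\]
Let $c^0_1=0$ and $c^0_j=\partial^2\ell(\ip{x_j,u},s_j)$ for $j\ge2$. Let $\cA_1\supset\cA$ be the event defined like $\cA$, with the first row of $X$ removed. Then $u$, $H[c^0]$ and $\cA_1$ depend only on the other samples.

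\subsection{Leave-one-out approximation results}

We call a random vector $c\in[0,\kappa]^n$ \textit{admissible} if $c_1=0$ and $\norm{c-c^0}\lesssim1$. It may depend on $x$ in any way.

\begin{lemma}[Decoupling]\label{lem:dec}
If $c$ is admissible, then
\[
\frac{G[c]x}{\sqrt n}\approx\frac{G[c^0]x}{\sqrt n}
\qquad\text{and}\qquad
\frac1nx^\top G[c]^kx\approx\frac1n\tr G[c^0]^k .
\]
\end{lemma}

\begin{proof}
Let $\zeta=XG[c^0]x/\sqrt n$. By the resolvent identity, and since $c_1=c_1^0$,
\[
\norm{G[c]x-G[c^0]x}=\Big\lVert G[c]\frac{X^\top}{\sqrt n}\diag(c^0-c)\,\zeta\Big\rVert
\lesssim\norm{c-c^0}\max_{j\ge2}|\zeta_j|\lesssim\max_{j\ge2}|\zeta_j| .
\]
For $Y\ge0$ we have $\EA Y\le2\,\E[\one_{\cA_1}Y]$. To bound a second moment, we may therefore fix the other samples in $\cA_1$ and integrate over $x\sim\mathcal N(0,I_d)$. The matrix $G[c^0]$ is then fixed, with norm at most $2/\lambda$. For $j\ge2$, the real and imaginary parts of $\zeta_j$ are centered Gaussians of variance at most $4\norm{x_j}^2/(\lambda^2n)=O(1)$. By (F3), $\EA\max_{j\ge2}|\zeta_j|^2=O(\log n)$, which proves the first claim.

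Next, $x^\top G[c]^2x=(G[c]x)^\top(G[c]x)$, and the vectors $x$, $G[c]x$, $G[c^0]x$ have norms $\lesssim\sqrt n$. The first claim thus gives $\frac1nx^\top G[c]^kx\approx\frac1nx^\top G[c^0]^kx$ for $k=1,2$. With the other samples fixed as above, (F3) shows that the latter form has mean $\frac1n\tr G[c^0]^k$ and variance $2\norm{G[c^0]^k}_F^2/n^2=O(1/n)$.
\end{proof}

\begin{lemma}[Deleting one sample]\label{lem:del}
Let $\check c=(0,\hat c_2,\dots,\hat c_n)$. Then $\norm\delta\lesssim n^{-1/2}$, and
\[
\DFBETA_1\approx\psi^2\,T_2(0),\qquad
r_1+\psi\,T_1(0)\approx\ip{x,u},\qquad
\frac1nx^\top G[\check c]x\approx T_1(z).
\]
\end{lemma}

\begin{proof}
The optimality conditions, the second one multiplied by $(n-1)/n$, read
\begin{equation}\label{eq:opt}
\lambda\hat w+\frac1n\sum_{j\ge1}\partial\ell(r_j,s_j)x_j=0,\qquad
\lambda u-\frac\lambda nu+\frac1n\sum_{j\ge2}\partial\ell(\ip{x_j,u},s_j)x_j=0 .
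\end{equation}
Set $\bar c_1=0$ and $\bar c_j=\int_0^1\partial^2\ell(\ip{x_j,u+t\delta},s_j)\,dt$ for $j\ge2$. Subtracting the two conditions gives
\begin{equation}\label{eq:exact}
\delta=-\frac1nH[\bar c]^{-1}(\psi x+\lambda u).
\end{equation}
Hence $\norm\delta\lesssim n^{-1/2}$ and $\norm{X\delta}\lesssim1$. For $j\ge2$, both $|\bar c_j-c^0_j|$ and $|\hat c_j-c_j^0|$ are $\lesssim|\ip{x_j,\delta}|$. It follows that $\bar c$ and $\check c$ are admissible, and that $\norm{\hat c-c^0}\lesssim1$. Lemma~\ref{lem:dec}, followed by \eqref{eq:basic} and \eqref{eq:trace}, yields
\begin{equation}\label{eq:forms}
\frac1nx^\top G[c]^kx\approx\frac1n\tr G[c^0]^k\approx T_k(z)\qquad\text{for }c\in\{\bar c,\check c\}.
\end{equation}
This contains the third relation. The term $\lambda u$ contributes a vector of norm at most $M/n$ to \eqref{eq:exact}, so
\[
n\norm\delta^2\approx\psi^2\,\frac1nx^\top H[\bar c]^{-2}x,\qquad
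r_1-\ip{x,u}=\ip{x,\delta}\approx-\psi\,\frac1nx^\top H[\bar c]^{-1}x .
\]
The first two relations now follow from \eqref{eq:forms} at $z=0$.
\end{proof}

\subsection{Concentration of summary statistics}

Let $P=I_d-\beta\beta^\top$.

\begin{lemma}[All statistics concentrate]\label{lem:conc}
Let $h:\R^2\to\R$ have Lipschitz constant $\lesssim1$. Then $S\approx\EA S$ for each statistic $S$ among
\[
\ip{\hat w,\beta},\qquad\norm{P\hat w},\qquad\frac1n\sum_{j=1}^nh(r_j,s_j),\qquad T_k(z).
\]
In particular, $T_k(0)\approx V^{(k)}$, and $T_1(z)\approx\cV(z)$ for $z\in\Gamma$.
\end{lemma}

\begin{proof}
View $\cA$ as a set of matrices. Take $X,X'\in\cA$, put $\Delta=\norm{X-X'}_F$, and mark with a prime the quantities built from $X'$. The gradient of the risk is $\lambda w+\frac1nX^\top\partial\ell(Xw,X\beta)$, with $\partial\ell$ acting entrywise. It vanishes at $w=\hat w$. Replacing $X$ by $X'$ changes its value at that point by
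\[
\frac1n(X'-X)^\top\partial\ell(X\hat w,X\beta)
+\frac1nX'^\top\big[\partial\ell(X'\hat w,X'\beta)-\partial\ell(X\hat w,X\beta)\big].
\]
Both terms have norm $\lesssim\Delta/\sqrt n$, since $\norm{\hat w}\le M$. The risk built from $X'$ is $\lambda$-strongly convex, so $\norm{\hat w-\hat w'}\lesssim\Delta/\sqrt n$. From this we get, in turn,
\[
\norm{X\hat w-X'\hat w'}+\norm{X\beta-X'\beta}\lesssim\Delta,\qquad
\norm{\hat c-\hat c'}\lesssim\Delta,\qquad
\norm{H-H'}_F\lesssim\frac\Delta{\sqrt n}+\norm{\hat c-\hat c'}\lesssim\Delta ,
\]
where the last bound comes from changing the three factors of $X^\top\diag(\hat c)X$ one at a time. Each of the four statistics is therefore Lipschitz on $\cA$ with constant $\lesssim n^{-1/2}$, by Cauchy--Schwarz for the third and by \eqref{eq:trace} for the fourth. Apply (F2) to their real and imaginary parts.
\end{proof}

\subsection{Deterministic equivalents}

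Recall that $\prox_{V^{(1)}\ell(\cdot,s)}$ is the inverse of the map $a\mapsto a+V^{(1)}\partial\ell(a,s)$, whose derivative is at least one. The proximal map is thus $1$-Lipschitz, and
\begin{equation}\label{eq:phi}
\varphi_D(g)=V^{(2)}\,\partial\ell(r,g_2)^2 .
\end{equation}
Lemmas~\ref{lem:del} and~\ref{lem:conc} give $r_1+V^{(1)}\partial\ell(r_1,s_1)\approx\ip{x,u}$, to which we apply the proximal map. Together with the first relation of Lemma~\ref{lem:del}, this yields
\begin{equation}\label{eq:single}
r_1\approx\prox_{V^{(1)}\ell(\cdot,s_1)}(\ip{x,u}),\qquad
\DFBETA_1\approx V^{(2)}\,\partial\ell(r_1,s_1)^2 .
\end{equation}

\begin{lemma}[Gaussian coupling]\label{lem:coupling}
There is a function $g$ of the data with law $\mathcal N(0_2,Q)$ such that $g_2=s_1$ and $r_1\approx r=\prox_{V^{(1)}\ell(\cdot,g_2)}(g_1)$.
\end{lemma}

\begin{proof}
Let $p=\sqrt{q-m^2}$. Since $\norm{\hat w}^2=\ip{\hat w,\beta}^2+\norm{P\hat w}^2$, Lemma~\ref{lem:conc} gives
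\[
\big(p-\E\norm{P\hat w}\big)^2\le\big|p^2-(\E\norm{P\hat w})^2\big|=\Var\ip{\hat w,\beta}+\Var\norm{P\hat w}\lesssim1/n .
\]
Using Lemma~\ref{lem:conc} again, and $\norm\delta\lesssim n^{-1/2}$, we obtain $\ip{u,\beta}\approx m$ and $\norm{Pu}\approx p$. Let $v=Pu/\norm{Pu}$, or a fixed unit vector orthogonal to $\beta$ if $Pu=0$. Then $u\approx\bar u:=m\beta+pv$, and both vectors have norm at most $M$.

Set $g=(\ip{x,\bar u},\ip{x,\beta})$. The pair $(u,\bar u)$ is independent of $x$, and we always have $\norm{\bar u}^2=q$ and $\ip{\bar u,\beta}=m$. Hence $g\sim\mathcal N(0_2,Q)$, and $\E(\ip{x,u}-g_1)^2=\E\norm{u-\bar u}^2\lesssim1/n$. The claim follows from \eqref{eq:single}.
\end{proof}

We use this version of $g$ from now on.

\paragraph{Proof of (ii) ---} Take the inner product of the first equation of \eqref{eq:opt} with $\hat w$ and with $\beta$. By exchangeability,
\[
\lambda q=-\E[\psi\,r_1],\qquad\lambda m=-\E[\psi\,g_2].
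\]
At every outcome, $|\psi-\partial\ell(r,g_2)|\le\kappa|r_1-r|$ and
\[
|\psi\,r_1-\partial\ell(r,g_2)\,r|\le\big(\norm{\partial\ell}_\infty+\kappa|r|\big)|r_1-r| .
\]
Moreover $|r_1|\le M\norm x$ and $|r|\le|g_1|+V^{(1)}\norm{\partial\ell}_\infty$, with $q\le M^2$ and $V^{(1)}\le1/(\alpha\lambda)$. Thus $\E r^2\lesssim1$, and the conditioning on $\cA$ can be removed in Lemma~\ref{lem:coupling} to give $\E|r_1-r|^2\lesssim1/n$. Both equations follow by Cauchy--Schwarz.\qed

\paragraph{Proof of (iii) ---} The contour $\Gamma$ encloses $J$ but not $0$. On $\cA$, Cauchy's formula applied to each eigenvalue gives $\frac1n\tr H^{-k}=\frac{-1}{2\pi\mathrm i}\oint_\Gamma z^{-k}T_1(z)\,dz$. Multiply by $\one_\cA$ and take expectations. The event $\cA^c$ contributes at most $e^{-n/2}/(\alpha\lambda^k)$ to $V^{(k)}$.\qed

\paragraph{Proof of (iv) ---} We restore the first sample with an arbitrary weight $t\in[0,\kappa]$, and set
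\[
a_t=\frac1nx^\top G[(t,\hat c_2,\dots,\hat c_n)]\,x .
\]
Then $|a_t|\lesssim1$ by \eqref{eq:basic}, and $a_0\approx\cV(z)$ by Lemmas~\ref{lem:del} and~\ref{lem:conc}. The resolvent identity gives $a_0-a_t=t\,a_ta_0$, that is,
\begin{equation}\label{eq:rankone}
(1-ta_t)(1+ta_0)=1 .
\end{equation}
Hence $|1+ta_0|^{-1}\lesssim1$ on all of $\cA$, uniformly in $t$. Since $a_0\approx\cV(z)$, at least one outcome in $\cA$ has $|a_0-\cV(z)|\lesssim n^{-1/2}$. Evaluating at that outcome gives the deterministic bound $|1+t\cV(z)|^{-1}\lesssim1$ for all $t\in[0,\kappa]$.

Now take $t=\hat c_1$ in \eqref{eq:rankone}. Lemma~\ref{lem:coupling} gives $\hat c_1\approx\partial^2\ell(r,g_2)$, and both denominators below have just been controlled, so
\begin{equation}\label{eq:summand}
\hat c_1\,\frac{x^\top(H-z)^{-1}x}{n}=1-\frac1{1+\hat c_1a_0}\approx1-\frac1{1+\partial^2\ell(r,g_2)\cV(z)} .
\end{equation}
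On the other hand, the normalized trace of $(H-z)(H-z)^{-1}=I_d$ reads
\[
\frac1\alpha-(\lambda-z)T_1(z)=\frac1n\sum_{j=1}^n\hat c_j\,\frac{x_j^\top(H-z)^{-1}x_j}{n}.
\]
Apply $\EA$. All summands have the same expectation, and \eqref{eq:summand} gives (iv).\qed

\subsection{Convergence of the distribution of DFBETAs}

\paragraph{Proof of (i) ---} We may assume that $f(0)=0$. The function $h=f\big(V^{(2)}(\partial\ell)^2\big)$ is then bounded and Lipschitz on $\R^2$, with constants $\lesssim1$. Applying \eqref{eq:single} to each sample, then Lemma~\ref{lem:conc}, then Lemma~\ref{lem:coupling},
\[
\frac1n\sum_{i=1}^nf(\DFBETA_i)\approx\frac1n\sum_{i=1}^nh(r_i,s_i)\approx\EA h(r_1,s_1)\approx\E h(r,g_2).
\]
By \eqref{eq:phi}, the last term is $\E f(\varphi_D(g))$. Since $\DFBETA_i\le4M^2n$, the conditioning on $\cA$ can be removed. This completes the proof of Proposition~\ref{prop:main}.\qed

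\paragraph{Proof of Corollary~\ref{cor:single} ---} Insert the first relation of \eqref{eq:single} into the second, use \eqref{eq:phi}, and remove the conditioning in the same way.\qed

\subsection{Auxiliary facts}\label{app:aux}

\begin{enumerate}[label=(F\arabic*)]
\item For $t\ge0$, $\mathbb P(\norm X\ge\sqrt n+\sqrt d+t)\le e^{-t^2/2}$ \citep[Theorem II.13]{davidson}. We used $t=\sqrt n$.
\item If $S:\cA\to\R$ is $K$-Lipschitz for the Frobenius norm, then $\EA|S-\EA S|^2\le K^2/\mathbb P(\cA)$. Indeed, $\tilde S(X)=\inf_{Y\in\cA}\{S(Y)+K\norm{X-Y}_F\}$ is a $K$-Lipschitz extension of $S$. The Gaussian Poincar\'e inequality gives $\Var\tilde S\le K^2$ \citep[Theorem 3.20]{blm}, and $\EA|S-\EA S|^2\le\EA|\tilde S-\E\tilde S|^2\le\Var\tilde S/\mathbb P(\cA)$.
\item If $x\sim\mathcal N(0,I_d)$ and $B=B^\top\in\mathbb C^{d\times d}$ is fixed, then $\E\,x^\top Bx=\tr B$ and $\E|x^\top Bx-\tr B|^2=2\norm B_F^2$. If $Z_1,\dots,Z_n$ are centered real Gaussians of variance $O(1)$, not necessarily independent, then $\E\max_jZ_j^2=O(\log n)$.
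\end{enumerate}

\subsection{Extensions}\label{app:ext}

Regularity of $\ell$ in its second argument was used only in Lemma~\ref{lem:conc}. It can be dropped by proving that lemma with the Efron--Stein inequality, in the spirit of the treatment of tracial moments in \citet{cui}.

\begin{proposition}[Arbitrary link and noise]\label{prop:ext}
Let $\epsilon_1,\dots,\epsilon_n$ be i.i.d.\ and independent of $X$, and let sample $j$ have loss $\ell_j=\ell(\cdot,s_j,\epsilon_j)$. Suppose that $\ell\ge0$ is measurable, that $\ell(0,\cdot,\cdot)\le\lambda M^2/2$, and that $\ell$ is convex in its first argument, with four derivatives in that argument uniformly bounded by $O(\polylog(n))$. Replace $\ell(\cdot,g_2)$ by $\ell(\cdot,g_2,\epsilon)$ throughout, where $\epsilon$ has the law of $\epsilon_1$ and is independent of $g$. Then Proposition~\ref{prop:main} holds for $f$ with bounded first and second derivatives, with $n^{1/4}$ in place of $\sqrt n$. Corollary~\ref{cor:single} holds with $\varphi_D(\omega_i,s_i,\epsilon_i)$ and an unchanged rate.
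\end{proposition}

\begin{proof}
Lemmas~\ref{lem:dec} and~\ref{lem:del} hold with the same proofs, each sample now including its noise. We show that $S\approx\EA S$ for $S$ among
\[
\ip{\hat w,\beta},\qquad\norm{P\hat w}^2,\qquad\frac1n\sum_{j=1}^nf\big(V^{(2)}\partial\ell_j(r_j)^2\big),\qquad T_k(z).
\]
The Efron--Stein inequality states that $\Var Z\le\sum_i\E|Z-Z_i|^2$ whenever $Z_i$ does not depend on sample $i$ \citep[Theorem 3.1]{blm}. We apply it to $Z=\one_\cA S$ with $Z_1=\one_{\cA_1}S^0$, and symmetrically for the other indices. Since $\cA_1\setminus\cA$ has exponentially small probability, it suffices to find a function $S^0$ of the other samples, of size $O(\polylog(n))$ on $\cA_1$, such that $n(S-S^0)$ is \textit{moderate}. By this we mean that its second moment under $\EA$ is $\lesssim1$.

\paragraph{Projections ---} Let $v\in\mathbb C^d$ depend only on the other samples, with norm $O(\polylog(n))$ on $\cA_1$. By \eqref{eq:exact},
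\[
-n\,v^\top\delta=\psi\,v^\top H[c^0]^{-1}x+\psi\,v^\top\big(H[\bar c]^{-1}-H[c^0]^{-1}\big)x+\lambda\,v^\top H[\bar c]^{-1}u .
\]
Here $|\psi|\lesssim1$. The first term is moderate by integration over $x$, the second by Lemma~\ref{lem:dec}, and the third has modulus $\lesssim1$. So $n\,v^\top\delta$ is moderate. This settles the first statistic, with $S^0=\ip{u,\beta}$. It also settles the second, with $S^0=\norm{Pu}^2$, because $S-S^0=2\ip{Pu,\delta}+\norm{P\delta}^2$.

\paragraph{Averages ---} Let $h_2,\dots,h_n:\R\to\mathbb C$ depend only on the other samples, with first and second derivatives uniformly $O(\polylog(n))$ on $\cA_1$. The vector $v=\frac1n\sum_{j\ge2}h_j'(\ip{x_j,u})x_j$ is of the kind just considered. By Taylor's formula,
\begin{equation}\label{eq:sum}
\sum_{j\ge2}\big[h_j(r_j)-h_j(\ip{x_j,u})\big]=n\,v^\top\delta+R,\qquad|R|\lesssim\norm{X\delta}^2\lesssim1,
\end{equation}
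so this sum is moderate. Taking $h_j=f(V^{(2)}(\partial\ell_j)^2)$ and $S^0=\frac1n\sum_{j\ge2}h_j(\ip{x_j,u})$ settles the third statistic, since the remaining term satisfies $|h_1(r_1)|\lesssim1$.

\paragraph{Traces ---} Take $S^0=\frac1n\tr G[c^0]^k$. Let $D=H-H[c^0]$, so that $\norm D_F\lesssim1$, and let $G_t=G[(1-t)c^0+t\hat c]$ for $t\in[0,1]$. The second derivative of $t\mapsto\tr G_t^k$ is a sum of $k(k+1)$ terms $\tr(G_t^aDG_t^bD)$ with $a+b=k+2$, each of modulus $\lesssim\norm D_F^2$. Hence
\[
n(S-S^0)=-k\sum_{j=1}^n(\hat c_j-c_j^0)\,\gamma_j+R',\qquad
\gamma_j=\frac1nx_j^\top G[c^0]^{k+1}x_j,\qquad|R'|\lesssim1 .
\]
The term $j=1$ has modulus $\lesssim1$. The others form the sum \eqref{eq:sum} with $h_j=\gamma_j\,\partial^2\ell_j$. This settles the fourth statistic.

\paragraph{End of the proof ---} Relations \eqref{eq:single}, and with them Corollary~\ref{cor:single}, follow as before. In Lemma~\ref{lem:coupling} we now have $\norm{P\hat w}^2\approx p^2$, because $p^2-\E\norm{P\hat w}^2=\Var\ip{\hat w,\beta}\lesssim1/n$. Therefore
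\[
\EA\big(\norm{P\hat w}-p\big)^2\le\EA\big|\norm{P\hat w}^2-p^2\big|\lesssim n^{-1/2},
\]
and that lemma holds with an $L_2$ error $\lesssim n^{-1/4}$. The vector $g$ that it constructs is independent of $\epsilon=\epsilon_1$. The proofs of (i)--(iv) carry over with this error.
\end{proof}

\paragraph{Scale mixtures ---} The conjecture of \citet{cui} also allows covariates $x_j=\sigma_j\xi_j$, with $\xi_j\sim\mathcal N(0,I_d)$ and i.i.d.\ scales $\sigma_j\in[0,1]$ independent of the $\xi_j$. This is the case of Proposition~\ref{prop:ext} with design $(\xi_j)$, noise $(\sigma_j,\epsilon_j)$ and loss
\[
\tilde\ell\big(a,s,(\sigma,\epsilon)\big)=\ell(\sigma a,\sigma s,\epsilon).
\]
This loss obeys the same bounds as $\ell$, and produces the same estimators and the same Hessian. If $\tilde r$ is its proximal variable, then $r=\sigma\tilde r$ solves $r+\sigma^2V^{(1)}\partial\ell(r,\sigma g_2,\epsilon)=\sigma g_1$, that is, $r=\prox_{\sigma^2V^{(1)}\ell(\cdot,\sigma g_2,\epsilon)}(\sigma g_1)$. Substituting $\partial\tilde\ell=\sigma\,\partial\ell$ and $\partial^2\tilde\ell=\sigma^2\partial^2\ell$ in \eqref{eq:phi}, (ii) and (iv) gives $\varphi_D=\sigma^2V^{(2)}(\partial\ell)^2$ and, up to errors $O(\polylog(n)/n^{1/4})$,
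\[
q=-\frac1\lambda\E[r\,\partial\ell],\qquad
m=-\frac1\lambda\E[\sigma g_2\,\partial\ell],\qquad
\frac1\alpha-(\lambda-z)\cV(z)=\E\bigg[\frac{\sigma^2\cV(z)\,\partial^2\ell}{1+\sigma^2\cV(z)\,\partial^2\ell}\bigg],
\]
with all derivatives evaluated at $(r,\sigma g_2,\epsilon)$. These are the conjectured formulas, at the conjectured rate.

\end{document}
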